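# A short proof of the Correa–Hantoute formulas for the subdifferential of the conjugate function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa and Hantoute described the Fenchel subdifferential of the conjugate of an arbitrary function, defined on one of two locally convex spaces in duality, through limits of minimizing nets and normal cones to sections of the domain of the conjugate. We prove their theorem directly and in its full generality. The proof consists of one estimate, the Alaoglu–Bourbaki theorem and a Hahn–Banach separation. It uses no $\varepsilon$-subdifferential formula and no calculus rule for suprema. It also shows that the normal cone can be taken out of the closed convex hull, for every convex section that has a nonempty relative interior on which the conjugate is continuous.

**Key words.** Fenchel conjugate, Fenchel subdifferential, minimizing nets, normal cone, Argmin sets.

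**Mathematics Subject Classification (2020):** 46N10, 49J52, 52A41.

## 1 Introduction

Fenchel conjugation does not distinguish a function $f$ from its closed convex hull. The subdifferential of $f^*$ therefore describes the solutions of a convexified problem, and it is natural to ask how these can be recovered from $f$ itself. If $f$ is proper, convex and lower semicontinuous, the answer is $\partial f^*=(\partial f)^{-1}$. In general one must also account for convex combinations, for infima that are not attained, and for directions at infinity. Finite-dimensional results go back to Benoist and Hiriart-Urruty [1]; see also [8].

For a function $f$ on a locally convex space $X$ with $\operatorname{dom}f^*\neq\emptyset$, López and Volle [9] obtained several formulas in terms of $\varepsilon$-subdifferentials, among them

$$
\partial f^*(x^*)=\bigcap_{\varepsilon>0,\ L\in\mathcal F_{x^*}}\overline{\operatorname{co}}\left\{(\partial_\varepsilon f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}, \tag{1}
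$$

where

$$
\mathcal F_{x^*}:=\{L\subset X^*\mid L\text{ is a finite-dimensional linear subspace},\ x^*\in L\}.
$$

Correa and Hantoute [3] removed the parameter $\varepsilon$ by introducing an enlargement $\partial_L^*f$ of the subdifferential (Definition 1 below). Their main result, [3, Theorem 4], states that

$$
\partial f^*(x^*)=\bigcap_{L\in\mathcal F(x^*)}\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}, \tag{2}
$$

where $\mathcal F(x^*)$ is either $\mathcal F_{x^*}$ or

$$
\widehat{\mathcal F}_{x^*}:=\{L\subset X^*\text{ convex}\mid x^*\in L,\ \operatorname{rint}(L\cap\operatorname{dom}f^*)\ne\emptyset,\ f^*_{|\operatorname{rint}(L\cap\operatorname{dom}f^*)}\text{ is continuous}\}.
$$

It also states that the single set $L=X^*$ suffices whenever it belongs to $\widehat{\mathcal F}_{x^*}$. (If $f^*\equiv+\infty$, then $\widehat{\mathcal F}_{x^*}$ has no members, and the intersection over it must be read as $\emptyset$.)

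The proof in [3] takes one inclusion from the López–Volle formulas, through a limit of support functions as $\varepsilon\to0$. It takes the other from the supremum rule of Hantoute, López and Zălinescu [7]. Related formulas for nonreflexive Banach spaces appear in [4]. Correa, Hantoute and López [5] later derived formulas for $\partial f^*$ from a supremum rule, which they obtain by combining the Stone–Čech compactification with a Valadier-type theorem. For functions bounded below on a compact convex set, Bru and de Siqueira Pedra [2] proved a formula of the same kind using barycenters of measures.

Our aim is to prove the theorem of [3] without any of these results. We show (Theorem 3) that, if $f^*(x^*)\in\mathbb R$ and $L\in\widehat{\mathcal F}_{x^*}$, then

$$
\partial(f^*+\mathrm I_L)(x^*)=\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)\right\}. \tag{3}
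$$

Formula (2) follows by intersecting over $L$. In [3, Corollary 6], the form (3) is obtained by an additional argument, for $L=X^*$ and $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$.

The simplification comes from the choice of a minimizing sequence. We take almost maximizers in the supremum that defines $f^*(x^*+z/n)$. A single inequality then shows that this sequence is both minimizing and equicontinuous on the relevant subspace.

The ingredients have clear antecedents. Taking maximizers at nearby points is the device behind Danskin's theorem [6]. The link between continuity of a conjugate and compactness is due to Moreau [10], and its use in the affine hull of $L\cap\operatorname{dom}f^*$ comes from [3, Proposition 3]. Our separation step is the classical sandwich argument. In the form of the Moreau–Rockafellar rule, it is applied to support functions for a similar purpose in the proof of [5, Corollary 7].

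Section 2 lists the notation and the textbook facts that we need. Section 3 recalls the enlargement and proves the estimate. Section 4 contains the theorem, a corollary on minimizers, and an example showing that the continuity hypothesis cannot be dropped.

## 2 Notation

Throughout, $X$ and $X^*$ are real separated locally convex spaces in duality under $\langle\cdot,\cdot\rangle$. Thus each is the topological dual of the other, and any topologies compatible with the pairing are allowed. Both origins are denoted by $\theta$.

We write $\overline{\operatorname{co}}A$ and $\overline{\operatorname{aff}}A$ for the closed convex and closed affine hulls of a set $A$. Its indicator function is $\mathrm I_A$, and its support function is $\sigma_A(y):=\sup_{a\in A}\langle a,y\rangle$. The relative interior $\operatorname{rint}A$ is the interior of $A$ in $\operatorname{aff}A$ if $\operatorname{aff}A$ is closed, and is empty otherwise. We set $A+\emptyset=\emptyset+A=\emptyset$. For $C\subset X^*$, the normal cone at $x^*\in C$ is

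$$
\mathrm N_C(x^*):=\{v\in X\mid\langle v,y^*-x^*\rangle\le0\ \ \forall y^*\in C\},
$$

and it is empty at points outside $C$.

The conjugate of $f:X\to\overline{\mathbb R}$ is $f^*(x^*):=\sup_{x\in X}\{\langle x,x^*\rangle-f(x)\}$. For $g:X^*\to\overline{\mathbb R}$ we put $\operatorname{dom}g:=\{g<+\infty\}$ and

$$
\partial g(x^*):=\{x\in X\mid g(y^*)\ge g(x^*)+\langle x,y^*-x^*\rangle\ \ \forall y^*\in X^*\}
$$

if $g(x^*)\in\mathbb R$, with $\partial g(x^*):=\emptyset$ otherwise. Functions on $X$ are treated symmetrically.

The proof uses only the following standard facts; see [11, Theorems 6.2 and 10.1] and [12, Chapters I–III].

* **Hahn–Banach.** Every continuous linear functional on a subspace of $X^*$ is the restriction of $\langle a,\cdot\rangle$ for some $a\in X$. If $O$ and $E$ are disjoint nonempty convex sets in a locally convex space and $O$ is open, then some continuous linear functional $\varphi$ satisfies $\varphi(o)>\sup_E\varphi$ for all $o\in O$. For nonempty $A\subset X$, we have $b\in\overline{\operatorname{co}}A$ if and only if $\langle b,\cdot\rangle\le\sigma_A$.

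* **Alaoglu–Bourbaki.** Let $U$ be a symmetric neighborhood of $\theta$ in a locally convex space, and let $r\ge 0$. The linear functionals bounded above by $r$ on $U$ are continuous, and they form a compact set for pointwise convergence.

* **Relative interiors.** If $D$ is convex and $\operatorname{rint}D\neq\emptyset$, then $\operatorname{rint}D$ is convex and dense in $D$. In finite dimensions, a nonempty convex set has a nonempty relative interior, and a convex function is continuous relative to the relative interior of its domain.

By the last fact,

$$
L\in\mathcal F_{x^*}\ \text{ and }\ L\cap\operatorname{dom}f^*\neq\emptyset\quad\Longrightarrow\quad L\in\widehat{\mathcal F}_{x^*}. \tag{4}
$$

## 3 The enlarged subdifferential

**Definition 1** ([3]). *Let $f:X\to\overline{\mathbb R}$ and $L\subset X^*$. A point $a\in X$ belongs to $(\partial_L^*f)^{-1}(x^*)$ if $x^*\in L$, $f^*(x^*)\in\mathbb R$, and some net $(x_\gamma)\subset X$ satisfies*

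$$
f(x_\gamma)-\langle x_\gamma,x^*\rangle\to-f^*(x^*),\qquad
\langle x_\gamma-a,y\rangle\to0\quad\forall y\in\overline{\operatorname{aff}}\big((L\cap\operatorname{dom}f^*)-x^*\big).
$$

*We write $\partial^*f$ for $\partial^*_{X^*}f$.*

In this section we fix $f$, a point $x^*$ with $f^*(x^*)\in\mathbb R$, and a set $L\in\widehat{\mathcal F}_{x^*}$. To move $x^*$ to the origin, put

$$
h:=f-\langle\cdot,x^*\rangle+f^*(x^*),\qquad D:=(L\cap\operatorname{dom}f^*)-x^*,\qquad Y:=\operatorname{aff}D,\qquad \Omega:=\operatorname{rint}D.
$$

Then $h\ge0$ and $h^*=f^*(x^*+\cdot)-f^*(x^*)$. The set $D$ is convex and contains $\theta$, and $h^*$ is finite on it. Since $L\in\widehat{\mathcal F}_{x^*}$, the set $Y$ is a closed linear subspace, $\Omega$ is nonempty and open in $Y$, and $h^*_{|\Omega}$ is continuous.

By their definitions, the three sets in (3) are

$$
\begin{aligned}
A&:=(\partial_L^*f)^{-1}(x^*)=\{a\in X\mid \exists\,(x_\gamma):\ h(x_\gamma)\to0,\ \ \langle x_\gamma,y\rangle\to\langle a,y\rangle\ \ \forall y\in Y\},\\
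N&:=\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)=\{v\in X\mid\langle v,y\rangle\le0\ \ \forall y\in D\},\\
S&:=\partial(f^*+\mathrm I_L)(x^*)=\{x\in X\mid\langle x,y\rangle\le h^*(y)\ \ \forall y\in D\}.
\end{aligned}
$$

One inclusion is a direct consequence of these descriptions.

**Proposition 1.** *We have $N+\overline{\operatorname{co}}A\subset\overline{\operatorname{co}}(A+N)\subset S$.*

**Proof.** Let $a\in A$, with an associated net $(x_\gamma)$. For $y\in D$,

$$
\langle a,y\rangle=\lim_\gamma\big(\langle x_\gamma,y\rangle-h(x_\gamma)\big)\le h^*(y).
$$

Hence $A\subset S$. The second inclusion follows because $S$ is closed and convex and $S+N\subset S$. The first holds because $v+\overline{\operatorname{co}}A=\overline{\operatorname{co}}(v+A)$ for every $v\in N$. ∎

The next proposition is the core of the proof.

**Proposition 2.** *For every $x\in S$ and $z\in\Omega$ there is $a\in A$ such that $\langle a,z\rangle\ge\langle x,z\rangle$.*

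**Proof.** For each integer $n\ge1$ we have $z/n\in D$, so

$$
\langle x,z\rangle\le n\,h^*(z/n)=\sup_{w\in X}\{\langle w,z\rangle-n\,h(w)\}.
$$

Choose $x_n\in X$, necessarily with $h(x_n)$ finite, such that

$$
\langle x_n,z\rangle-n\,h(x_n)\ge\langle x,z\rangle-1/n. \tag{5}
$$

By continuity, $h^*$ is bounded above by some $M\in\mathbb R$ on $z+U$, where $U$ is a symmetric neighborhood of $\theta$ in $Y$. Thus $\langle x_n,z+u\rangle-h(x_n)\le M$ for all $u\in U$. Subtracting (5), we get

$$
\langle x_n,u\rangle+(n-1)\,h(x_n)\le r:=M-\langle x,z\rangle+1\qquad\text{for all }u\in U,\ n\geq 1. \tag{6}
$$

Since $h\ge0$, this gives both $h(x_n)\to0$ (take $u=\theta$) and $\langle x_n,\cdot\rangle\le r$ on $U$.

By Alaoglu–Bourbaki, a subnet of $(\langle x_n,\cdot\rangle)_n$ converges pointwise on $Y$ to a continuous linear functional. By Hahn–Banach, this functional is the restriction of $\langle a,\cdot\rangle$ for some $a\in X$. Then $a\in A$. Finally, (5) gives $\langle x_n,z\rangle\ge\langle x,z\rangle-1/n$, and so $\langle a,z\rangle\ge\langle x,z\rangle$. ∎

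## 4 Formulas for the subdifferential of the conjugate

Statement (ii) below, together with the first equality in (iii), is [3, Theorem 4].

**Theorem 3.** *Let $f:X\to\overline{\mathbb R}$ be any function and let $x^*\in X^*$.*

(i) *If $f^*(x^*)\in\mathbb R$ and $L\in\widehat{\mathcal F}_{x^*}$, then*

$$
\begin{aligned}
\partial(f^*+\mathrm I_L)(x^*)&=\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}\\
&=\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)\right\}.
\end{aligned}
$$

(ii) *For both $\mathcal F(x^*)=\mathcal F_{x^*}$ and $\mathcal F(x^*)=\widehat{\mathcal F}_{x^*}$,*

$$
\partial f^*(x^*)=\bigcap_{L\in\mathcal F(x^*)}\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}.
$$

*When $f^*\equiv+\infty$, the intersection over the empty family $\widehat{\mathcal F}_{x^*}$ is read as $\emptyset$.*

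(iii) *If $\operatorname{rint}(\operatorname{dom}f^*)\neq\emptyset$ and $f^*_{|\operatorname{rint}(\operatorname{dom}f^*)}$ is continuous, then*

$$
\partial f^*(x^*)=\overline{\operatorname{co}}\left\{(\partial^*f)^{-1}(x^*)+\mathrm N_{\operatorname{dom}f^*}(x^*)\right\}=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left\{(\partial^*f)^{-1}(x^*)\right\}.
$$

**Proof.** (i) We use the notation of Section 3. By Proposition 1, it suffices to show that each $x\in S$ lies in $N+\overline{\operatorname{co}}A$. For such an $x$, Propositions 1 and 2 give $A\ne\emptyset$ and

$$
\langle x,\cdot\rangle\le\sigma_A\le h^*<+\infty\quad\text{on }\Omega. \tag{7}
$$

Hence, in $Y\times\mathbb R$, the open convex set $O$ and the convex cone $E$ defined by

$$
O:=\{(y,t)\mid y\in\Omega,\ t<\langle x,y\rangle\},\qquad E:=\{(y,t)\mid y\in Y,\ t\ge\sigma_A(y)\}
$$

are disjoint. Separating them, we find $b\in X$ and $\beta\in\mathbb R$ such that $\langle b,y\rangle-\beta t$ is positive on $O$ and nonpositive on $E$. By (7), the vertical line over a point of $\Omega$ meets $O$ and, higher up, meets $E$. So $\beta>0$, and we may take $\beta=1$. This gives

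$$
\langle x,\cdot\rangle\le\langle b,\cdot\rangle\ \text{ on }\Omega,\qquad\langle b,\cdot\rangle\le\sigma_A\ \text{ on }Y.
$$

The first inequality extends to $D$ by density, so $x-b\in N$.

The second inequality extends to all of $X^*$. Indeed, if $y\notin Y$, then some $v\in X$ vanishes on the closed subspace $Y$ and has $\langle v,y\rangle=1$. The definition of $A$ gives $A+\mathbb Rv=A$, so $\sigma_A(y)=+\infty$. Therefore $b\in\overline{\operatorname{co}}A$, and $x=(x-b)+b\in N+\overline{\operatorname{co}}A$.

(ii) and (iii). Suppose first that $f^*(x^*)\in\mathbb R$. Then $\mathcal F_{x^*}\subset\widehat{\mathcal F}_{x^*}$ by (4). By (i), the intersection in (ii) consists of the points $x$ such that

$$
f^*(y^*)\ge f^*(x^*)+\langle x,y^*-x^*\rangle\qquad\text{for all }y^*\in\bigcup_{L\in\mathcal F(x^*)}L.
$$

For either family this union is $X^*$, which proves (ii). Statement (iii) is (i) with $L=X^*$.

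If $f^*(x^*)\notin\mathbb R$, then $\partial f^*(x^*)$ and all the sets $(\partial_L^*f)^{-1}(x^*)$ are empty by definition. The family $\mathcal F_{x^*}$ is nonempty, and by (4) so is $\widehat{\mathcal F}_{x^*}$ unless $f^*\equiv+\infty$. Thus every side of the formulas in (ii) and (iii) is empty. ∎

Because the normal cone already stands outside the closure in (iii), the following consequences from [3, Corollaries 6 and 8] need no further compactness argument.

**Corollary 4.** *Suppose that $f$ is weakly lower semicontinuous, that $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$, and that $f^*$ is continuous on this interior. Then, whenever $f^*(x^*)\in\mathbb R$,*

$$
\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left\{(\partial f)^{-1}(x^*)\right\}.
$$

*If moreover $\inf_Xf\in\mathbb R$, then $\operatorname{Argmin}f^{**}=\mathrm N_{\operatorname{dom}f^*}(\theta)+\overline{\operatorname{co}}\{\operatorname{Argmin}f\}$.*

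**Proof.** Take $L=X^*$. Then $Y=X^*$, so the nets that define $A$ converge weakly. Since $h\geq 0$ is weakly lower semicontinuous, $A=\{h=0\}=(\partial f)^{-1}(x^*)$, and Theorem 3(iii) gives the first formula. The second is the case $x^*=\theta$, because $\partial f^*(\theta)=\operatorname{Argmin}f^{**}$. ∎

Continuity of $f^*$ entered the proof only through the bound $M$ in (6). The following example shows that this hypothesis cannot be removed from Theorem 3(iii), even when $\operatorname{dom}f^*=X^*$.

**Example 1.** Let $X=c_0$, and let $X^*=\ell^1$ carry the topology $\sigma(\ell^1,c_0)$. Put $s_n:=e_1+\dots+e_n$, where the $e_k$ are the unit vectors. Define $f(\pm s_n):=1/n$, and $f:=+\infty$ elsewhere. Then

$$
f^*(y)=\sup_{n\geq 1}\big\{|y_1+\dots+y_n|-1/n\big\}\in\big[0,\|y\|_1\big].
$$

Hence $\operatorname{dom}f^*=X^*$ and $\theta\in\partial f^*(\theta)$. On the other hand, a net with $f(x_\gamma)\to0$ eventually has the form $\pm s_{n_\gamma}$ with $n_\gamma\to\infty$. A weak limit of such a net would have all its coordinates of modulus $1$, which is impossible in $c_0$. So $(\partial^*f)^{-1}(\theta)=\emptyset$, and the formula in (iii) fails.
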